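# Anomaly Detection Past the Poisoning Collapse Point: Nearly Instance-Optimal Calibration for Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who supplies a fraction $\epsilon$ of a calibration set can disable every distribution-free anomaly detector whose false alarm level $\alpha$ is well below $\epsilon$. We determine what remains detectable when normal records have independent, finite-valued features with unknown marginals and the insertion budget $\epsilon<1/2$ is known. The answer is the *pinned tail* $\pi$ of a score value: fix $r$ features of a normal record, multiply the probability of reaching that value by $(\epsilon/r)^r$, and take the best choice. We give a calibration rule for arbitrary scores that uses no labels or trusted reference and controls false alarms in finite samples. For $\epsilon$ bounded away from $1/2$ and $\alpha\to0$, it flags every score with $\pi\le\alpha^{1+o(1)}$ with probability tending to one, under every attack. Conversely, for every such normal law and every score function, a simple attack stops any valid threshold rule from flagging scores with $\pi\gg\alpha$. For $d$ features of $b$ bits, $O(\epsilon^{-1}(b+\log d)\log(1/\alpha))$ calibration records suffice. For an anomaly that requires $r$ altered features, the collapse point moves from $\alpha$ to order $r\alpha^{1/r}$. The characterization extends to Bayesian networks on a known graph whose parent configurations have probability bounded below and at least $40\epsilon$. The results are information-theoretic: the rule is not computationally efficient, and the constants in the main theorem are large.

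## 1 Introduction

An anomaly detector is calibrated by comparing its score with the scores of records presumed normal. Anonymous (2027) studies an attacker who contributes a fraction $\epsilon$ of those records and shows that split conformal calibration collapses at $\epsilon=\alpha$. The false alarm guarantee survives, but the threshold leaves the range of normal scores. Trimming restores power, although the type-I error bound of the trimmed rule is about $\alpha+2\epsilon$. The other remedies considered there need a clean reference or labels.

This leaves open whether poisoned, unlabeled data can support both validity and power when $\alpha\ll\epsilon$. That is the natural regime for a system that screens millions of records. Some assumption is needed, because the poison could otherwise be a small cluster of normal behavior.

We assume that the features of a normal record are independent, and later that they follow a known dependence graph. Features may be separate sensors, residuals of a fitted model, or the events in a window of i.i.d. traffic. Independence constrains what the attacker can imitate. If $r$ features were often extreme together, each would be extreme on its own much more often, and the attacker would have to supply those records too. A budget $\epsilon$ can make each of the $r$ features look extreme with probability $\epsilon/r$, so that their coincidence appears to have probability $(\epsilon/r)^r$. Our main theorem says that no attack does substantially better than this one, whatever the score and the marginals.

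**Contributions.**

- We characterize the scores that remain detectable under poisoning, up to a factor $\alpha^{o(1)}$ in the level, for every finite product law and every score function (Theorem 6). One rule, which does not know the law, competes with all valid threshold rules, including those tuned to it (Corollary 8).
- We prove positive and negative moment inequalities for products of empirical marginals (Lemma 3). They allow an arbitrary rare event to be assessed from far fewer records than are needed to observe it or to learn the law.
- We locate the collapse point for anomalies that require $r$ altered features at order $r\alpha^{1/r}$ (Corollary 9). The known collapse is the case $r=1$.
- We extend the characterization to known dependence graphs whose parent configurations are not rare (Theorem 11).

Section 2 discusses earlier work. Section 3 gives the model, the rule and the analysis. Section 4 treats dependent features, and Sections 5 and 6 discuss the results and conclude.

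## 2 Literature Review

**Conformal calibration under contamination.** Bates et al. (2023) develop conformal outlier tests with clean calibration data. Barber et al. (2023) give a level correction for Huber contamination, which Zhang et al. (2026) show to be asymptotically sharp. Bashari et al. (2025) recover power by annotating suspicious records. Wang (2026) analyzes trimming and certifies it through independent audits. Anonymous (2027), our starting point, treats adversarial placement without labels. None of these gives validity together with worst-case power at $\alpha\ll\epsilon$ from poisoned data alone.

**Recombining independent features.** Gravitational-wave searches estimate small false alarm probabilities by combining data recorded at different times by independent detectors. Capano et al. (2016) study by simulation how signals in the background bias these estimates. The product of empirical marginals is the product-form estimator of Kuntz et al. (2022). Maurer and Pontil (2018) give empirical tail bounds for functions of independent variables with bounded first and second differences. We borrow recombination, and allow arbitrary scores and adversarial records.

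**Robust estimation and moment inequalities.** Product laws and fixed-structure Bayesian networks can be learned robustly in total variation (Diakonikolas et al., 2016; Cheng et al., 2018). This takes at least linearly many samples in the dimension and leaves an additive error of order at least $\epsilon$, which does not resolve probabilities below $\epsilon$. Capping the evidence from one observation goes back to Huber (1965). Our aggregation step combines averaging of e-values (Vovk and Wang, 2021) with the search over large subsets used in resilience arguments (Steinhardt et al., 2018).

Lemma 3 is analogous to forward and reverse hypercontractivity (Bonami, 1970; Borell, 1982), and uses their tensorization by Minkowski's inequality. Charging for altered coordinates appears in Talagrand (1995), and controlling moments through restrictions of a function is the idea of global hypercontractivity (Keevash et al., 2024). We are not aware of an earlier version of the negative moment inequality or of the characterization in Theorem 6.

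## 3 Methodology

### 3.1 Setup and threat model

A record lies in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_i$ is finite. Put $N=\sum_i|\mathcal X_i|$ and assume $N\ge2$. Normal records follow an unknown product law $P=P_1\otimes\dots\otimes P_d$. The score $A:\mathcal X\to\mathbb R$ is any fixed function. For a value $a$ that it attains, write $E_a=\{x:A(x)\ge a\}$. We write $Pg$ for the mean of $g$ under $P$. Logarithms are natural.

Nature draws $n$ clean records independently from $P$. The attacker sees them, knows $P$, $A$ and the rule, inserts $t$ arbitrary records, and reorders the result. The defender receives the $m=n+t$ records and knows $\epsilon=t/m\in(0,1/2)$. This includes Huber contamination conditional on at most $t$ contaminated draws.

A *rule* maps the calibration set to a possibly random set of flagged records. It is *valid at level $\alpha$* if, for every product law and every attack, it flags a fresh normal record with probability at most $\alpha$. As in conformal prediction, this probability includes the draw of the calibration set. A *threshold rule* flags $\{x:A(x)>\theta\}$ for a data-dependent $\theta$.

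A *pinning* $z$ assigns values to some of the features, and $|z|$ is their number. Let $x^z$ be $x$ with those features overwritten. Put $g^z(x)=g(x^z)$ and $E^z=\{x:x^z\in E\}$.

**Definition 1 (Pinned tail).** Giving the empty pinning weight 1, set
$$\pi(a)=\max_z\Big(\frac{\epsilon}{|z|}\Big)^{|z|}P(E_a^z).$$

The empty pinning contributes $P(E_a)$, the p-value that one would report if $P$ were known. The function $\pi$ is nonincreasing.

### 3.2 The calibration rule

A *block* $B$ is a set of $k$ calibration records. Let $\widehat P_B$ be the product of its empirical marginals. A draw from $\widehat P_B$ takes each feature from an independently chosen member of the block.

**Definition 2 (Pinned recombination).** Choose integers $R\ge55$ and $s\ge2$, set
$$p=1+\frac1{\log R},\qquad k=200sR,\tag{1}$$
and suppose $k\le n$. Define
$$q_B(a)=\max_z R^{-|z|}\,\widehat P_B(E_a^z)^{1/p},\qquad q(a)=\max_{|S|=n}\Big(\operatorname*{avg}_{B\subseteq S}q_B(a)^{-s}\Big)^{-1/s},\tag{2}$$
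where $S$ ranges over sets of $n$ calibration records. Report $\mathrm{pv}(x)=\min\{1,2q(A(x))\}$, and flag $x$ if $\mathrm{pv}(x)\le\alpha$.

Pinning, at a price $R$ per feature, accounts for influential values that the block missed. The maximum over $S$ accounts for not knowing which records are clean. Since $q$ is nonincreasing, this is a threshold rule for the original score.

### 3.3 Analysis

Appendix A contains the proofs. We begin with a single clean block.

**Lemma 3 (Moments under recombination).** *Assume (1). Let $\widehat P$ be the product of the empirical marginals of $k$ independent draws from a product law $P$. For every $g:\mathcal X\to[0,\infty)$,*
$$\mathbb E\Big[\Big(\max_zR^{-|z|}\|g^z\|_{L^p(\widehat P)}\Big)^{-s}\Big]\le(Pg)^{-s}\qquad\text{if }Pg>0,\tag{3}$$
$$\mathbb E\big[(\widehat Pg)^s\big]\le\sum_z\Big(R^{-|z|}\|g^z\|_{L^p(P)}\Big)^s.\tag{4}$$

Inequality (3) says that $q_B(a)$ is rarely much smaller than $P(E_a)$. It holds however small that probability is, with no dependence on the dimension or the alphabets. Inequality (4) limits how conservative $q_B(a)$ can be.

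**Theorem 4 (Validity).** *Pinned recombination is valid at every level $\alpha\in(0,1)$.*

**Proposition 5 (Finite-sample power).** *Suppose $s\ge\log(2N)$ and $2k\le m-2t$. Let $T(a)=\max_z(2/R)^{|z|}P(E_a^z)$. With probability at least $1-\delta$ over the clean records, under every attack, all $x\in E_a$ satisfy*
$$\mathrm{pv}(x)\le4\,\delta^{-1/s}\exp\Big(\frac{800\,\epsilon R}{1-2\epsilon}\Big)\,T(a)^{1/p^2}.$$

Raising $R$ lets each feature carry more evidence but makes clean blocks scarcer. Balancing the two effects gives the main result.

**Theorem 6 (The pinned tail determines what is detectable).** *There is an absolute constant $C$ with the following property. For $\alpha\le e^{-3}$, put*
$$L=\log\frac1\alpha,\qquad \ell=\frac L{\log L},\qquad \Delta=\frac{C\ell}{1-2\epsilon}.$$
*For every product law $P$, every score $A$ and every attained value $a$:*

*(i) Take $s=\lceil\log(2N)\rceil$ and $R=\lceil12\ell/\epsilon\rceil$, and suppose $m\ge s\Delta/\epsilon$. With probability at least $1-e^{-\ell}$ over the clean records, under every attack, all $x\in E_a$ satisfy*
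$$\mathrm{pv}(x)\le e^{\Delta}\max\{\pi(a),\alpha^3\}.$$

*(ii) For any sample size, there is an attack under which every rule valid at level $\alpha$ flags all of $E_a$ with probability at most $2\alpha/\pi(a)$.*

For $\epsilon$ bounded away from $1/2$, we have $e^\Delta=\alpha^{-o(1)}$, uniformly in $P$, $A$, $d$ and $\epsilon$. Part (ii) holds for every $\alpha\in(0,1)$. It also shows why structure is needed. Take $d=1$, so that every law is a product law, and let $A$ be the indicator of a record $x$. Then $\pi(1)\ge\epsilon$, so a distribution-free rule can be made to flag $x$ with probability at most $2\alpha/\epsilon$.

**Remark 7 (Order of the slack).** No valid rule satisfies (i) with $\Delta=o(\ell)$, at any sample size. For each fixed $\epsilon$ there are instances with $\alpha\to0$ and $\pi(a)=\alpha e^{-(1/2+o(1))\ell}$ in which an attack makes every valid rule flag all of $E_a$ with probability $o(1)$.

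**Corollary 8 (Attainable power).** *Assume the conditions of Theorem 6(i) and $\Delta\le2L$. Fix $P$, $A$ and any anomaly law $\nu$. Let $\mathrm{Pow}$ be the expected power of pinned recombination under the worst attack, and let $\mathrm{Pow}^\star$ be the supremum of this quantity over threshold rules valid at level $\alpha$. Then*
$$\nu\{\pi(A)\le\alpha e^{-\Delta}\}-e^{-\ell}\ \le\ \mathrm{Pow}\ \le\ \mathrm{Pow}^\star\ \le\ \nu\{\pi(A)<\alpha e^{\ell}\}+2e^{-\ell}.$$

Call $a$ an *$r$-fold* value, for $r\ge1$, if $P(E_a^z)=0$ whenever $|z|<r$ and $P(E_a^z)=1$ for some pinning of size $r$. An example is the simultaneous firing of $r$ sensors that never fire normally.

**Corollary 9 (Collapse point).** *Let $a$ be $r$-fold and put $\epsilon_r=r\alpha^{1/r}$. Under some attack, every rule valid at level $\alpha$ flags all of $E_a$ with probability at most $2(\epsilon_r/\epsilon)^r$. Conversely, for an absolute constant $C_1$, suppose $\epsilon\le\min\{0.4,\epsilon_r/C_1\}$ and $m\ge C_1r/\epsilon$. Then pinned recombination with $s=2$ and $R=\lceil28r/\epsilon\rceil$ flags all of $E_a$ almost surely, under every attack.*

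The constants above are large. The following variant gives up near-optimality in exchange for small ones.

**Proposition 10 (Small calibration sets).** *Let $4\le k\le n-t$, and use (2) with $s=1$, $p=2$ and $R=(k-1)/2$. The p-value $q\log(e/q)$, with $q=q(A(x))$, is valid at every level. If $a$ is $r$-fold, then almost surely, under every attack,*
$$q(a)\le\binom nk\binom{n-t}k^{-1}\Big(\frac2{k-1}\Big)^r.$$

For example, take $m=200$ and $\epsilon=0.3$, a setting used by Anonymous (2027). With $k=21$ the binomial ratio is below $5\times10^5$, so a 12-fold anomaly receives a p-value below $10^{-5}$ in any dimension. By inserting copies of the anomaly, the attacker can hold its split conformal p-value above $0.3$.

## 4 Dependent Features

Suppose now that the law of $x_i$ given $x_1,\dots,x_{i-1}$ depends only on a known *context* $c_i(x_1,\dots,x_{i-1})$. Call this unknown conditional law $P_{i,c}$. In a Bayesian network the context is the parent configuration, and in a Markov chain it is the previous state. Validity now refers to all laws with the given context maps.

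Such a law is the image of a product law. Draw independent $\xi_{i,c}\sim P_{i,c}$, and define $x=G(\xi)$ recursively by $x_i=\xi_{i,c_i(x_1,\dots,x_{i-1})}$. Define $N$ and $\pi$ using the features $\xi_{i,c}$ and the score $A\circ G$. A pin now fixes the output of one conditional law, and its effect propagates downstream.

The vector $\xi$ is not observed, so we modify the blocks. Fix $\rho\in(0,1]$, and let a block be an ordered tuple of $K=\lceil2k/\rho\rceil\le n$ distinct calibration records. For each $(i,c)$, collect the first $k$ values of $x_i$ in the block that occur in context $c$. If every list fills, call the block *complete* and compute $q_B$ for $A\circ G$ from the product of the empirical laws of the lists. Otherwise put $q_B=\infty$. The rest of Definition 2 is unchanged.

**Theorem 11 (Known dependence structure).** *The modified rule is valid at every level for every law with the given contexts, and Theorem 6(ii) holds for this class. If every context has probability at least $\rho$ and $\epsilon\le\rho/40$, then Theorem 6(i) also holds, with $\Delta=C_2\ell/\rho$ for an absolute constant $C_2$ and with probability at least $1-2e^{-\ell}$.*

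No mixing condition is imposed, and the conditional laws may differ from one feature to the next.

## 5 Discussion

The pinned tail identifies which detectors can be protected. If one feature can drive the score to any value, then $\pi\ge\epsilon$ and no calibration rule helps at $\alpha\ll\epsilon$. A score that requires agreement among several independent features can remain useful at much smaller levels. With dependent features, what counts is the number of mechanisms that must be altered, which may be smaller than the number of unusual readings.

The results have several limits. The dependence structure must be correct, or validity can fail. The attacker inserts records but does not selectively delete clean ones. When a record is a window of events, $\epsilon$ counts affected windows. Evaluating (2) by enumeration takes exponential time. Finally, our proof gives $C$ of order $10^4$, so Theorem 6 should be read as an asymptotic characterization. An efficient rule with comparable guarantees remains to be found.

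## 6 Conclusion

The collapse at $\epsilon\approx\alpha$ cannot be avoided by a distribution-free rule that sees only poisoned data. With independent, finite-valued features it is replaced by the condition $\pi(a)\approx\alpha$. Up to a factor $\alpha^{o(1)}$ in the level, the best attack makes a fixed set of feature values look mildly common, and one label-free rule detects everything that this attack cannot hide.

## A Proofs

Under (1) we have $\log R\ge4$, $p\le5/4$ and $R^{p-1}=e$. We write $I$ for the set of clean records.

### A.1 Proof of Lemma 3

**Step 1: a scalar estimate.** Let $D(w)=w^p-1-p(w-1)$. We claim that for $\sqrt R\le y\le R$ and $0\le w\le y$,
$$(w-1)^2\le4yD(w),\qquad(w^p-1)^2\le50yD(w).\tag{5}$$
Since $w^p\ge w+(p-1)w\log w$, we have $D(w)\ge f(w)/\log R$, where $f(w)=w\log w-w+1$. By Taylor's formula,
$$\frac{f(w)}{(w-1)^2}=\int_0^1\frac{1-u}{1+u(w-1)}\,du.$$
This ratio decreases in $w$, so it is at least
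$$\frac{f(y)}{(y-1)^2}\ge\frac{\log y-1}{y}\ge\frac{\log R}{4y}.$$
This proves the first bound. The second follows from $|w^p-1|\le pe|w-1|$ and $4(pe)^2<50$.

Below we also use $e^x\le1+x+x^2$ for $x\le1$.

**Step 2: one feature, negative moment.** Let $d=1$, $W\ge0$, $PW>0$ and $M=\max W$. We show that
$$\mathbb E\max\{\|W\|_{L^p(\widehat P)},M/R\}^{-s}\le(PW)^{-s}.\tag{6}$$
Rescale so that $PW=1$, which forces $M\ge1$. If $M\ge R$, the claim is immediate. Otherwise put $y=\sqrt{MR}\ge M$ and $\lambda=1/(50y)$. By (5),
$$e^{\lambda(1-W^p)}\le1+\lambda(1-W^p)+\lambda D(W)=1-\lambda p(W-1).$$
The right side has mean 1. With $U=\widehat PW^p$ and $h=k\lambda$, independence gives
$$\mathbb Ee^{h(1-U)}\le1.\tag{7}$$

Put $v=\sqrt{R/M}\ge1$, $\eta=(M/R)^p=v^{-2p}$ and $\sigma=s/p$. Then $h=4sv$. Since $\log v\le v/e$,
$$(\sigma+1)\big(1+\log(1/\eta)\big)\le2s(1+2.5\log v)\le h.\tag{8}$$
We claim that for all $u\ge0$,
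$$\max\{u,\eta\}^{-\sigma}\le1+\frac\sigma h\big(e^{h(1-u)}-1\big).\tag{9}$$
On $[\eta,\infty)$, the right side minus the left vanishes at $u=1$ and has derivative $\sigma(u^{-\sigma-1}-e^{h(1-u)})$. For $u\ge1$ this is nonnegative, because $(\sigma+1)\log u\le h(u-1)$. For $\eta\le u\le1$ it is nonpositive, by (8) and the inequality $\log(1/u)\le(1-u)(1+\log(1/u))$. So (9) holds on $[\eta,\infty)$. It extends to $u<\eta$ because its right side decreases in $u$. Setting $u=U$ and using (7) proves (6).

**Step 3: one feature, positive moment.** For $W\ge0$ with maximum $M$, we show that
$$\mathbb E(\widehat PW)^s\le\max\{\|W\|_{L^p(P)},M/R\}^s.\tag{10}$$
We may assume $M>0$ and rescale so that the right side is 1. Then $W\le R$ and $PW^p\le1$. Put $\lambda=s/k=1/(200R)$. By (5) with $y=R$,
$$e^{\lambda(W-1)}\le1+\lambda(W-1)+\frac\lambda pD(W)=1+\frac\lambda p(W^p-1).$$
The right side has mean at most 1. Hence $\mathbb E(\widehat PW)^s\le\mathbb Ee^{s(\widehat PW-1)}\le1$.

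**Step 4: proof of (3).** Let $g_i(x_1,\dots,x_i)$ be the mean of $g$ over the remaining features under $P$. We reveal the sample one feature at a time and choose measures $\mu_1,\dots,\mu_d$. Each $\mu_i$ is either the empirical marginal $\widehat P_i$ or a point mass of total weight $R^{-p}$. Put
$$\Phi_0=Pg,\qquad\Phi_i=\|g_i\|_{L^p(\mu_1\otimes\dots\otimes\mu_i)}.$$
Before feature $i$ is revealed, the function
$$W(v)=\|g_i(\cdot,v)\|_{L^p(\mu_1\otimes\dots\otimes\mu_{i-1})},\qquad v\in\mathcal X_i,$$
is already determined. Minkowski's inequality gives $P_iW\ge\Phi_{i-1}$. After revealing feature $i$, choose $\mu_i$ to maximize $\Phi_i$, so that
$$\Phi_i=\max\{\|W\|_{L^p(\widehat P_i)},\ \max W/R\}.$$
By induction every $\Phi_i$ is positive. Feature $i$ is independent of the earlier ones, so (6) gives
$$\mathbb E[\Phi_i^{-s}\mid\text{features }1,\dots,i-1]\le\Phi_{i-1}^{-s}.$$
Thus $\mathbb E\Phi_d^{-s}\le(Pg)^{-s}$. The chosen point masses form a pinning $z$ with $\Phi_d=R^{-|z|}\|g^z\|_{L^p(\widehat P)}$, which proves (3).

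**Step 5: proof of (4).** We use induction on $d$, the case $d=0$ being trivial. Let $\widehat P'$ be the product of the first $d-1$ empirical marginals. Put $W(v)=\widehat P'g(\cdot,v)$ and $H(x')=\|g(x',\cdot)\|_{L^p(P_d)}$. Minkowski's inequality gives $\|W\|_{L^p(P_d)}\le\widehat P'H$. Apply (10) conditionally on $\widehat P'$ and bound the maximum by a sum:
$$\mathbb E(\widehat Pg)^s\le\mathbb E(\widehat P'H)^s+R^{-s}\sum_{v\in\mathcal X_d}\mathbb E\big(\widehat P'g(\cdot,v)\big)^s.$$
The induction hypothesis for $H$ gives the terms of (4) that leave feature $d$ free. For $g(\cdot,v)$ it gives those that pin feature $d$ to $v$. ∎

### A.2 Proof of Theorem 4

Since $I$ is one of the sets $S$ in (2),
$$q(a)^{-s}\le V(a):=\operatorname*{avg}_{B\subseteq I}q_B(a)^{-s}.$$
The quantity $V(a)$ does not depend on the attack. Inequality (3) with $g=\mathbf 1_{E_a}$ gives $\mathbb EV(a)\le P(E_a)^{-s}$.

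For a fresh $X\sim P$, the tail probability $P(E_{A(X)})$ is stochastically at least uniform on $[0,1]$. Markov's inequality, applied conditionally on $X$, therefore gives
$$\Pr[q(A(X))\le u]\le\int_0^1\min\{1,(u/v)^s\}\,dv.\tag{11}$$
For $s\ge2$ the integral is at most $us/(s-1)\le2u$. Take $u=\alpha/2$. ∎

### A.3 Proof of Proposition 5

Fix $a$ and omit it from the notation.

**Removing the attacker.** Put $\Gamma=\binom nk/\binom{n-t}k$. Since $2k\le n-t=m(1-2\epsilon)$,
$$\Gamma=\prod_{j=0}^{k-1}\Big(1+\frac t{n-t-j}\Big)\le\exp\Big(\frac{2\epsilon k}{1-2\epsilon}\Big).\tag{12}$$
Every $S$ of size $n$ contains a set $S'\subseteq I$ of size $n-t$. The blocks in $S'$ form a fraction $1/\Gamma$ of those in $S$, and also of those in $I$. By Jensen's inequality,
$$\operatorname*{avg}_{B\subseteq S}q_B^{-s}\ \ge\ \frac1\Gamma\operatorname*{avg}_{B\subseteq S'}q_B^{-s}\ \ge\ \frac1\Gamma\Big(\operatorname*{avg}_{B\subseteq S'}q_B^{s}\Big)^{-1}\ \ge\ \frac1{\Gamma^2Z},\tag{13}$$
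where $Z=\operatorname{avg}_{B\subseteq I}q_B^s$. Hence $q^s\le\Gamma^2Z$ under every attack.

**Bounding a clean block.** We have $q_B^{ps}\le\sum_zR^{-s|z|}\widehat P_B(E^z)^s$. Apply (4) to each $\mathbf 1_{E^z}$, viewed as a function of the features that $z$ leaves free. A pinning $y$ splits into two successive pinnings in $2^{|y|}$ ways, so
$$\mathbb Eq_B^{ps}\le\sum_y2^{|y|}R^{-s|y|}P(E^y)^{s/p}.$$
By definition $P(E^y)\le T(R/2)^{|y|}$. Also $(R/2)^{1/p}=R(2e)^{-1/p}\le R/e$. Therefore
$$\mathbb Eq_B^{ps}\le T^{s/p}\sum_y(2e^{-s})^{|y|}=T^{s/p}\prod_i\big(1+2e^{-s}|\mathcal X_i|\big)\le eT^{s/p},$$
where the last step uses $e^s\ge2N$. Jensen's inequality gives
$$\mathbb EZ=\mathbb Eq_B^s\le eT^{s/p^2}.\tag{14}$$
By Markov's inequality, with probability at least $1-\delta$,
$$2q\le2\Gamma^{2/s}(e/\delta)^{1/s}T^{1/p^2}.$$
The claim follows from (12), $k=200sR$, $2e^{1/s}\le4$ and the monotonicity of $q$. ∎

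### A.4 Proofs of Theorem 6 and Remark 7

**Part (i).** Since $\ell\ge e$, we have $R\ge55$, $12\ell\le\epsilon R\le13\ell$ and $R/2\ge\sqrt L$. Also $2k\le5200s\ell/\epsilon\le m-2t$ once $C\ge5200$. So Proposition 5 applies.

If $|z|\le\epsilon R/2$, then $(2/R)^{|z|}\le(\epsilon/|z|)^{|z|}$. Otherwise $(2/R)^{|z|}\le(\sqrt L)^{-6\ell}=\alpha^3$. Thus
$$T(a)\le\kappa:=\max\{\pi(a),\alpha^3\}.$$
Since $1-p^{-2}\le2/\log R\le4/\log L$ and $\kappa\ge e^{-3L}$, we get $T(a)^{1/p^2}\le\kappa e^{12\ell}$. Proposition 5 with $\delta=e^{-\ell}$ now gives
$$\mathrm{pv}(x)\le4\kappa\exp\Big(13\ell+\frac{10400\,\ell}{1-2\epsilon}\Big).$$
This is at most $e^\Delta\kappa$ for $C=10500$.

**Part (ii).** Fix a pinning $z$ and weights $w_i\ge0$ on its features with $\sum_iw_i\le\epsilon$. Given $X\sim P$, toss independent coins with success probabilities $w_i$, and overwrite feature $i$ by $z_i$ when its coin succeeds. The result $X'$ has a product law $P'$.

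Draw $n$ independent such pairs $(X_j,X_j')$, and mark a pair if any of its coins succeeds. The number $J$ of marked pairs is binomial with mean at most $\epsilon n\le t$, and the coins are independent of $(X_j)$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Hence $\Pr[J\le t]\ge1/2$.

On $\{J\le t\}$, let $\mathcal D$ be the sorted list containing one record from each unmarked pair, both records from each marked pair, and $t-J$ copies of a fixed record. This list can arise in two ways.

- Under $P$, the attacker receives $(X_j)$, draws the coins conditionally on $J\le t$, and completes the sample to $\mathcal D$.
- Under $P'$, the attacker receives $(X_j')$ and draws $(X_j)$ and the coins from their conditional law. It completes the sample to $\mathcal D$ if $J\le t$, and arbitrarily otherwise.

The law of the calibration set in the first case is at most twice its law in the second. Let $F$ be the flagged set of a valid rule. In the second case, validity gives $\mathbb EP'(F)\le\alpha$. So in the first case $\mathbb EP'(F)\le2\alpha$, and
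$$\Pr[E_a\subseteq F]\le\frac{2\alpha}{P'(E_a)}.\tag{15}$$
Choose $z$ attaining $\pi(a)$, and take $w_i=\epsilon/|z|$. The event that all coins succeed shows that $P'(E_a)\ge\pi(a)$. If $z$ is empty, this holds with $P'=P$. ∎

**Remark 7.** Let $P$ be the point mass at $0\in\{0,1\}^d$ and let $A(x)=\sum_ix_i$. Then $\pi(a)=(\epsilon/a)^a$. In (15), pin every feature to 1 and take $w_i=\epsilon/d$. For $d$ large, the Poisson limit and Stirling's formula give
$$P'(E_a)\ge\frac{e^{-\epsilon}\epsilon^a}{2\,a!}\ge\frac{c\,e^a\pi(a)}{\sqrt a}$$
for an absolute $c>0$. Put $\alpha=e^{a/2}\pi(a)$ and let $a\to\infty$. Then $a=(1+o(1))\ell$, and the bound (15) is $O(\sqrt a\,e^{-a/2})$. ∎

### A.5 Proofs of Corollaries 8 and 9

**Corollary 8.** For the first inequality, apply Theorem 6(i) to the smallest attained $a$ with $\pi(a)\le\alpha e^{-\Delta}$, if there is one. Since $\alpha^3\le\alpha e^{-\Delta}$, all of $E_a$ is flagged with probability at least $1-e^{-\ell}$. The second inequality follows from Theorem 4.

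For the third, apply Theorem 6(ii) to the largest attained $a$ with $\pi(a)\ge\alpha e^\ell$. Such a value exists because $\pi=1$ at the smallest score. Under that attack, a valid threshold lies below $a$ with probability at most $2e^{-\ell}$. Otherwise the rule flags only records with $\pi(A)<\alpha e^\ell$. ∎

**Corollary 9.** An $r$-fold value has $\pi(a)=(\epsilon/r)^r$, so (15) gives the first claim.

For a clean block, $\widehat P_B$ is almost surely supported within the support of $P$. Hence $q_B(a)\le R^{-r}$, and the first inequality in (13) gives
$$q(a)\le\Gamma^{1/s}R^{-r}.\tag{16}$$
Here $\epsilon R\le29r$ and $1-2\epsilon\ge0.2$. For large $C_1$, the sample size condition implies $2k\le m-2t$, and (12) gives $\Gamma^{1/s}\le e^{O(r)}$. Thus $2q(a)\le(C_1\epsilon/r)^r\le\alpha$ when $C_1$ is large enough. ∎

### A.6 Proof of Proposition 10

We first prove (6) for the new parameters. Let $W_1,\dots,W_k$ be the values of $W$ on the sample, and let $W_0$ be its value on a fresh draw. Put $U=k^{-1}\sum_{j=1}^kW_j^2$ and
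$$Y=\frac{W_0}{\max\{\sqrt U,M/R\}}\le\frac{k-1}2.$$
We have the identity
$$1+\frac{k+1}2\cdot\frac{Y^2-1}{Y^2+k}-Y=\frac{(Y-1)^2(k-1-2Y)}{2(Y^2+k)}\ge0.$$
Since $(y^2-1)/(y^2+k)$ increases in $y\ge0$, it follows that
$$Y\le1+\frac{k+1}2\cdot\frac{W_0^2-U}{\sum_{j=0}^kW_j^2},$$
with $0/0$ read as 0. The fraction has mean zero by exchangeability. So $\mathbb EY\le1$, which is (6) because $W_0$ is independent of $U$.

Step 4 of A.1 and the derivation of (11) now apply unchanged. For $s=1$ and $u\le1$, the integral in (11) equals $u\log(e/u)$, an increasing function of $u$. Since $q\le1$, this proves validity. The bound on $q(a)$ is (16) with $s=1$. ∎

### A.7 Proof of Theorem 11

**Validity.** For each $(i,c)$, prepare an independent infinite stack of i.i.d. draws from $P_{i,c}$. Generate $K$ records in turn, taking the next unused entry of the appropriate stack whenever a feature is needed. These records are i.i.d. from $P$.

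The first $k$ entries of all the stacks form $k$ independent copies of $\xi$. Let $\tilde q(a)$ be the block statistic (2) computed from these copies for the score $A\circ G$. A complete block has $q_B=\tilde q$, and an incomplete one has $q_B^{-s}=0$. Thus (3) gives $\mathbb Eq_B(a)^{-s}\le P(E_a)^{-s}$, and A.2 applies.

**Lower bound.** Perform the overwriting of A.4 on $\xi$ and then apply $G$. The resulting law $P'$ has the same context maps, and unmarked pairs still agree. The proof of (15) is unchanged.

**Power.** Define $\Gamma$ with $K$ in place of $k$. For large $C_2$, the sample size condition gives $2K\le m-2t$. By (12) and $\epsilon\le\rho/40$,
$$\Gamma\le e^{\rho K/16},\qquad\Gamma^{2/s}\le e^{O(\ell/\rho)}.$$
There are at most $N$ contexts, and $k\le\rho K/2$. By Chernoff's bound, a clean block is incomplete with probability at most $Ne^{-\rho K/8}$. By Markov's inequality, the fraction of clean blocks that are incomplete exceeds $1/(2\Gamma)$ with probability at most
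$$2\Gamma Ne^{-\rho K/8}\le e^{s-k/8}\le e^{-\ell}.$$

Outside this event, at least half of the blocks in every $S'\subseteq I$ of size $n-t$ are complete. Restricting the two middle averages in (13) to complete blocks gives
$$q^s\le4\Gamma^2\operatorname*{avg}_{B\subseteq I}\big(q_B^s\,\mathbf 1\{B\text{ complete}\}\big),$$
where incomplete blocks contribute zero. The average has mean at most $\mathbb E\tilde q^s\le eT^{s/p^2}$, by (14). Markov's inequality with $\delta=e^{-\ell}$ and the bound on $T^{1/p^2}$ in A.4 complete the proof. ∎
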